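\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Optimal wiring for parallel retrieval in a spin-glass model of immune networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sparse immune networks are predicted to recall extensively many patterns in parallel, up to a critical load that has been computed for random wirings. Here we find the largest load that \emph{any} wiring can sustain. We fix a positive noise level and a law of pattern sizes with finite second moment, and we draw the cytokine signs independently and without bias once the wiring is chosen. The overlaps are required to have, asymptotically, the law they would have if each pattern were stored alone.
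We prove that the optimal load is the inverse of the value of a one-dimensional bin-packing problem. It lies between $8/9$ of an explicit ceiling and the ceiling itself, and both constants are sharp.

For patterns of a single size we compute the optimal load exactly at infinitely many noise levels, and show that it has infinitely many points of non-differentiability. For Poisson sizes of mean $c\to\infty$, at fixed noise $T\neq1$, the best wiring exceeds the replica prediction for the random one by only $(1+o(1))/c$.
\end{abstract}

\maketitle

Since the solution of the Hopfield model near saturation \cite{AGS}, one of the first questions asked of an associative network has been how large a load it tolerates. For the immune network of Agliari, Annibale, Barra, Coolen and Tantari \cite{source,long} this question concerns parallel recall. Their replica analysis of a Poisson random wiring predicts that, below a critical load, each pattern is retrieved as though the others were absent, and they trace this ability to the topology. Sollich, Tantari, Annibale and Barra \cite{sollich} extended the prediction to random graphs with prescribed degrees by the cavity method, and found that homogeneous degrees do better. In this paper we optimize over the topology itself. The network may contain hubs, modules, short loops or arbitrary degree correlations, and we determine how much all of this can gain.

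Rigorous thresholds of this kind have been obtained for given random ensembles, such as the Viana--Bray model \cite{GT} and random factor graphs of fixed arity \cite{charting}. For interactions among many spins the linear instability need not give the true threshold, even on a tree (see \cite{gu} for the present state of this question). Recent comparisons with mean-field theory on deterministic graphs concern large degrees \cite{hachem,MMP}. On the combinatorial side, our ceiling is related to the Moore bound for irregular graphs \cite{AHL,EH}, and our low-noise limit to the minimal volume entropy of metric graphs \cite{KN}. Those results count walks and make no statement about a Gibbs measure. We know of no earlier determination of the optimal load over all wirings, even for patterns of size two.

Consider $N$ T-clones, in states $\sigma_i=\pm1$, which instruct $N_B$ B-clones. A \emph{wiring} is a simple bipartite graph between the two families. B-clone $\mu$, also called a pattern, listens to a set $\partial\mu$ of $k_\mu$ T-clones, and $\partial i$ is the set of patterns that listen to $i$. Once the wiring is fixed, each link receives an independent uniform sign $\xi_i^\mu=\pm1$, which makes its cytokine excitatory or inhibitory. With the B-clone sizes integrated out, the Hamiltonian of \cite{source} is
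\begin{equation}
\mathcal H(\sigma|\xi)=-\frac1{2c}\sum_\mu M_\mu^2,\qquad M_\mu=\sum_{i\in\partial\mu}\xi_i^\mu\sigma_i .
\end{equation}
We write $Z$ and $\langle\cdot\rangle$ for the partition function and the Gibbs average at noise level $T=1/\beta\in(0,\infty)$, and put $J=\beta/c$.

Fix a law $p=(p_k)_{k\ge0}$ with finite second moment and $p_0+p_1<1$. A sequence of wirings with $N\to\infty$ has \emph{load} $\alpha\in(0,\infty)$ if $N_B/N\to\alpha$ and the empirical law of the sizes $k_\mu$ converges to $p$, together with its second moment. No other condition is placed on the graphs. Patterns of size $0$ or $1$ add a constant to $\mathcal H$. They count towards $N_B$, but we omit them from all graphs and sums below.

A pattern of size $k$ stored alone is a Curie--Weiss ferromagnet in the variables $\tau_i=\xi_i\sigma_i$. Its law is $\pi_k=2^{-k}\psi_k$, where $\psi_k(\tau)\propto\exp[\frac J2(\sum_i\tau_i)^2]$ has uniform average one. Set
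\[
\theta_k=\E_{\pi_k}[\tau_1\tau_2],\qquad \lambda_k=(k-1)\theta_k^2 .
\]
By Griffiths' inequalities, $\tanh J=\theta_2\le\theta_3\le\dots<1$. The order parameter $P(M|k)$ is the Gibbs law of $M_\mu$, averaged over the signs and over the patterns of size $k$. A sequence \emph{retrieves in parallel} if, whenever $p_k>0$, $P(\cdot|k)$ converges to the law of $\sum_i\tau_i$ under $\pi_k$. This is the absence of cross-talk in the sense of \cite{source}. Let $\alpha^*$ be the supremum of the loads of all such sequences. Our benchmark is the critical surface predicted in \cite{source}, where $p$ is Poisson with mean $c$. In the present notation it reads
\begin{equation}
\frac1{\alpha_c}=\sum_k p_k\,k\lambda_k .
\end{equation}

The optimal topology is found by treating each T-clone as a unit resource that its patterns must share. Define
\[
g_k(x)=\frac{\theta_k^2(1-x)}{\theta_k^2(1-x)+x},\qquad \omega(x)=\frac{x}{1-x}.
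\]
The function $g_k$ is a decreasing, strictly convex involution of $[0,1]$, and $\omega(x)\,\omega(g_k(x))=\theta_k^2$ for $0<x<1$. A pattern of size $k$ may make any \emph{request} $(x_1,\dots,x_k)\in(0,1]^k$ such that
\begin{equation}\label{request}
g_k(x_1)+\dots+g_k(x_k)\le1 .
\end{equation}
Take $\lfloor np_k\rfloor$ patterns of each size $k$. Let $b_n$ be the least number of bins of capacity one into which all the entries of their requests can be packed, the minimum being taken over the requests as well.

\begin{theorem}\label{t:pack}
The limit $\Gamma=\lim_n b_n/n$ exists, and $\alpha^*=1/\Gamma$.
\end{theorem}

\begin{theorem}\label{t:ceiling}
Write $1+1/\lambda_k=d_k+f_k$, with $d_k$ an integer and $0\le f_k<1$. Then
\begin{equation}\label{sandwich}
\frac1{\bar\alpha}:=\sum_k p_k\frac{k\lambda_k}{1+\lambda_k}\;\le\;\frac1{\alpha^*}\;\le\;\sum_k p_k\frac{k\lambda_k}{1+\lambda_k}\Big(1+\frac{f_k(1-f_k)}{d_k(d_k+1)}\Big).
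\end{equation}
In particular $\frac89\bar\alpha\le\alpha^*\le\bar\alpha$.
\end{theorem}

Rewiring can therefore at best replace $\lambda_k$ by $\lambda_k/(1+\lambda_k)$ in the critical condition. The remaining factor $8/9$ comes from the integrality of degrees, and it cannot be improved.

\begin{theorem}\label{t:single}
Let all patterns have the same size $k\ge2$, and fix $c$.
\begin{enumerate}
\item[(a)] If $r\,g_k(\frac1{d+1})+(k-r)\,g_k(\frac1d)=1$ for integers $d\ge1$ and $0\le r\le k$, then
$1/\alpha^*=\frac r{d+1}+\frac{k-r}d$.
\item[(b)] For each integer $d\ge3$ there is a noise level with $(d-1)\lambda_k=1$. At this level $\alpha^*=\bar\alpha=d/k$, and $\alpha^*$ is not differentiable in $T$.
\item[(c)] The infimum of $\alpha^*/\bar\alpha$ over $k$ and $T$ is $8/9$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:limits}
Let $p$ be Poisson with mean $c$. As $T\to0$ at fixed $c$,
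\begin{equation}\label{lowT}
\frac1{\alpha^*}=c-1+e^{-c}-\Big(\frac{2c^2e^{-c}}{3\ln2}+o(1)\Big)e^{-2\beta/c},
\end{equation}
whereas $1/\alpha_c\to c^2$. As $c\to\infty$ at fixed $T\ne1$,
\begin{equation}\label{largec}
\alpha^*=\alpha_c+\frac{1+o(1)}{c}.
\end{equation}
\end{theorem}

The proofs rest on four lemmas. The first turns the order parameter into an entropy. The next two relate this entropy to weighted counts of walks, and the fourth converts these counts into packings.

\bigskip

We begin with the planted version of the model, a standard device \cite{nishimori,charting}. Let $P_0$ be the uniform law of the signs. Put $\psi_\mu=\psi_{k_\mu}((\xi_i^\mu\sigma_i)_{i\in\partial\mu})$ and
\[
L(\xi)=2^{-N}\sum_\sigma\prod_\mu\psi_\mu=\frac{Z}{\E_0Z}.
\]
Under the planted law $P_1$, the configuration $\sigma$ is uniform, the array $\tau=(\tau^\mu)$ is independent of $\sigma$ with law $\Pi=\bigotimes_\mu\pi_{k_\mu}$, and $\xi_i^\mu=\tau_i^\mu\sigma_i$. Then $P_1(\xi)=L(\xi)P_0(\xi)$, and the law of $\sigma$ given $\xi$ is the Gibbs measure. Each $\xi^\mu$ is uniform, and gauge invariance gives $L(\xi)=L(\tau)$. Entropies $H$ and mutual informations $I$ will refer to $P_1$. Taking relative entropies between the laws of $\xi$, define
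\[
X=\KL(P_0\|P_1)=\ln\E_0Z-\E_0\ln Z,\qquad D=\KL(P_1\|P_0)=\sum_\mu H(\xi^\mu)-H(\xi).
\]

We shall modify wirings in two ways.
\begin{itemize}
\item \emph{Deleting} a pattern $\mu$ increases neither $X$ nor $D$, by data processing. It lowers $X$ by at most $Jk_\mu^2/2$, because $|\ln\psi_k|\le Jk^2/2$. It lowers $D$ by exactly $I(\xi^\mu;\xi^{\setminus\mu})\le k_\mu\ln2$, where $\xi^{\setminus\mu}$ denotes the other patterns.
\item \emph{Splitting} a T-node into two nodes that divide its links does not increase $D$. Indeed, both laws of the new wiring arise from those of the old one by multiplying the signs at one of the two nodes by a common, independent, uniform sign.
\end{itemize}
Our assumption on the sizes implies
\begin{equation}\label{ui}
\lim_{K\to\infty}\limsup_{N}\frac1N\sum_{\mu:\,k_\mu>K}k_\mu^2=0 .
\end{equation}

\begin{lemma}\label{l:equiv}
For a sequence of load $\alpha$, the following are equivalent: parallel retrieval; $X=o(N)$; $D=o(N)$.
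\end{lemma}

\begin{proof}
Draw $\xi$ from $P_0$ and $\sigma$ from the Gibbs measure, and let $Q$ be the law of the array $(\xi_i^\mu\sigma_i)$. Summing over $\sigma$ gives $Q=\Pi/L$, so $\KL(Q\|\Pi)=X$. Since $\Pi$ is a product measure, the marginals satisfy $\sum_\mu\KL(Q_\mu\|\pi_{k_\mu})\le X$. By Pinsker's inequality, $X=o(N)$ implies parallel retrieval.

For the converse we use the tensorization of entropy, $\Ent_\Pi F\le\sum_\mu\E_\Pi\Ent_\mu F$, and the bound $\Ent_\mu F\le\E_\mu[F\ln(F/a)-F+a]$, valid for any $a>0$ that does not depend on $\tau^\mu$ \cite[Ch.~4]{BLM}. Take $F=1/L$ and $a=1/L_{\setminus\mu}$, where $L_{\setminus\mu}$ belongs to the wiring without $\mu$. Both have $\Pi$-mean one, and $L_{\setminus\mu}/L=\langle1/\psi_\mu\rangle$. Hence, for every $K$,
\[
X=\Ent_\Pi F\le\sum_\mu\E_0\ln\langle1/\psi_\mu\rangle\le\sum_{k_\mu\le K}\big(\E_0\langle1/\psi_\mu\rangle-1\big)+\frac J2\sum_{k_\mu>K}k_\mu^2 .
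\]
Now $1/\psi_\mu$ is a function of $M_\mu$ whose Curie--Weiss mean is one. Parallel retrieval thus makes the first sum $o(N)$, and (\ref{ui}) gives $X=o(N)$.

It remains to compare $X$ and $D$. The variable $\ln L$ has mean $-X$ under $P_0$ and mean $D$ under $P_1$. It is a function of independent vectors in both cases, namely the $\xi^\mu$ and the $\tau^\mu$ respectively. Changing the $\mu$-th vector changes it by at most $Jk_\mu^2/2$. By the bounded differences inequality \cite[Ch.~6]{BLM}, its centred log-moment generating function is at most $t^2J^2\sum_\mu k_\mu^4/32$ under either law. The variational formula for relative entropy, used in both directions, gives
\[
(X+D)^2\le\frac{J^2}{8}\Big(\sum_\mu k_\mu^4\Big)\min(X,D).
\]
If one of $X,D$ is $o(N)$, it remains so after the patterns larger than $K$ are deleted, and then so is the other. Restoring these patterns and using (\ref{ui}) completes the proof.
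\end{proof}

We now turn to the topology. A \emph{walk of length $\ell$} is a walk $i_0,\mu_1,i_1,\dots,\mu_\ell,i_\ell$ that never uses the same link twice in succession. Its weight is $\prod_j\theta_{\mu_j}^2$, where $\theta_\mu=\theta_{k_\mu}$. Let $\chi_\ell(i)$ be the total weight of the walks of length $\ell$ that start at $i$.

The next lemma is what excludes engineered networks. Its proof reveals a small fraction of the spins, as in \cite{montanari}, and propagates them by linear estimators, as is done on trees in \cite{EKPS}.

\begin{lemma}\label{l:prune}
Suppose that a sequence of load $\alpha$ has $D=o(N)$, and let $0<\e<1/2$. For large $N$ one can split T-nodes, creating at most $\e N$ new ones, and delete patterns of total size at most $C\e N$, so that the resulting wiring has $\max_i\chi_\ell(i)\le1/2$ for some $\ell$. The constant $C$ depends only on $\alpha$ and $p$.
\end{lemma}

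\begin{proof}
There are at most $C_0N$ links, with $C_0=C_0(\alpha,p)$. Choose $K\ge\max(2,C_0/\e)$ so that the patterns larger than $K$ have total size at most $\e N$, and delete them. Split the T-nodes into nodes of degree at most $K$, which creates at most $\e N$ new ones. We still have $D=o(N)$. Put $\phi(s)=s/(1+s)$ and
\[
\delta=\frac{\e(1-\theta_K^2)}{3K^2},\qquad \kappa=\tfrac12\theta_2^2\phi(\delta)^2,\qquad \eta=\frac{\e\kappa}{4K}<\delta .
\]
Fix $\ell\ge1$ such that $(K/\eta)(1-\e^2)^\ell\le\e/(4K^2)$.

\emph{Short loops.} Suppose that $\mu$ lies on a cycle with at most $4\ell+2$ links. Under $P_1$ the product of the signs along this cycle has mean at least $\theta_2^{2\ell+1}$. The mean would be zero if $\xi^\mu$ were independent of the other patterns. By Pinsker's inequality, deleting $\mu$ lowers $D$ by at least $\frac12\theta_2^{4\ell+2}$. After $o(N)$ such deletions no such cycle remains, and every ball of radius $2\ell+1$ is a tree.

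\emph{Predictable patterns.} Work under $P_1$. Independently for each $i$, let $Y_i=\sigma_i$ with probability $\eta/(1+\eta)$, and $Y_i=0$ otherwise. Starting from $u^0=V^0=0$, define numbers and random variables on the links by
\begin{align*}
s^n_{i\mu}&=\eta+\sum_{\nu\in\partial i\setminus\mu}u^n_{i\nu},&
S^n_{i\mu}&=\sum_{j\in\partial\mu\setminus i}s^n_{j\mu},\qquad u^{n+1}_{i\mu}=\theta_\mu^2\,\phi(S^n_{i\mu}),\\
U^n_{i\mu}&=(1+\eta)Y_i+\sum_{\nu\in\partial i\setminus\mu}V^n_{i\nu},&
V^{n+1}_{i\mu}&=\frac{\theta_\mu\,\xi_i^\mu}{1+S^n_{i\mu}}\sum_{j\in\partial\mu\setminus i}\xi_j^\mu U^n_{j\mu}.
\end{align*}
We claim that, for $n\le\ell$, the variable $\sigma_iU^n_{i\mu}$ has mean $s^n_{i\mu}$ and variance at most $s^n_{i\mu}$. We also claim that it is a function of the $\tau^\nu$ and the $\sigma_jY_j$ in the branch of depth $2n$ that leaves $i$ away from $\mu$.

This follows by induction. The variable $(1+\eta)\sigma_iY_i$ has mean and variance $\eta$. With $S=S^n_{i\mu}$ we have
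\[
\sigma_iV^{n+1}_{i\mu}=\frac{\theta_\mu}{1+S}\sum_{j\in\partial\mu\setminus i}\tau_i^\mu\tau_j^\mu\,\sigma_jU^n_{j\mu}.
\]
Disjoint branches are independent of one another and of $\tau^\mu$. So this variable has mean $\theta_\mu^2\phi(S)$ and second moment at most $\theta_\mu^2(S+S^2)/(1+S)^2=\theta_\mu^2\phi(S)$. Means and variances add at T-nodes, which proves the claim.

Drop the superscript when $n=\ell$. Call $\mu$ \emph{predictable} if $s_{i\mu}\ge\delta$ and $s_{j\mu}\ge\delta$ for two distinct $i,j\in\partial\mu$. The product $G=U_{i\mu}U_{j\mu}$ is a function of $(\xi^{\setminus\mu},Y)$, and
\[
\E[\xi_i^\mu\xi_j^\mu G]=\theta_\mu s_{i\mu}s_{j\mu},\qquad \E G^2\le s_{i\mu}(1+s_{i\mu})\,s_{j\mu}(1+s_{j\mu}).
\]
The inequalities of Pinsker and Cauchy--Schwarz then give, for a predictable pattern,
\[
I(\xi^\mu;\xi^{\setminus\mu},Y)\ge\tfrac12\E\big[\E[\xi_i^\mu\xi_j^\mu\mid\xi^{\setminus\mu},Y]^2\big]\ge\tfrac12\theta_\mu^2\phi(s_{i\mu})\phi(s_{j\mu})\ge\kappa .
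\]
Delete predictable patterns one at a time, recomputing the numbers $s$ after each deletion, until none is left. If $m$ patterns are deleted, the chain rule gives
\[
m\kappa\le\sum_\mu H(\xi^\mu)-H(\xi|Y)=D+I(\xi;Y)\le D+I(\sigma;Y)\le D+2\eta N .
\]
Their total size is therefore at most $Km\le\e N$ for large $N$.

\emph{The remaining wiring is nearly subcritical.} Let $u^*=\max u_{i\mu}$ and $S^*=\max S_{i\mu}$. The recursion is increasing in $n$, so $u_{i\mu}\le\theta_K^2S_{i\mu}$ and $u^*\le\theta_K^2S^*$. If $u_{i\nu}\ge K\delta$, then some $j\in\partial\nu\setminus i$ has $s_{j\nu}\ge\delta$. Since $\nu$ is not predictable, this forces $s_{i\nu}<\delta$. Thus $\eta+\sum_\nu u_{i\nu}$ is at most $u^*+\delta$ if such a $\nu$ exists, and at most $\delta+K^2\delta$ otherwise. In either case $s_{i\mu}\le u^*+2K^2\delta$ for all $\mu\in\partial i$. At each pattern at most one of the numbers $s$ reaches $\delta$, whence
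\[
S^*\le u^*+3K^2\delta\le\theta_K^2S^*+3K^2\delta,\qquad\text{and so}\qquad S^*\le\e .
\]
It follows that $u^{n+1}_{i\mu}\ge\theta_\mu^2S^n_{i\mu}/(1+\e)$ for $n<\ell$. Iterating gives $\sum_\mu u_{i\mu}\ge\eta(1+\e)^{-\ell}\chi_\ell(i)$. Since $u\le1$, we obtain $\chi_\ell(i)\le(K/\eta)(1+\e)^\ell$.

\emph{Thinning.} Delete each pattern independently with probability $\e$. A walk of length $\ell$ meets $\ell$ distinct patterns, so the new value of $\chi_\ell(i)$ has mean at most $(K/\eta)(1-\e^2)^\ell\le\e/(4K^2)$. The expected number of T-nodes with $\chi_\ell(i)>1/2$ is then at most $\e N/K^2$. Delete all their patterns. The expected total size deleted in this step is at most $(C_0+1)\e N$, and some outcome does no worse.
\end{proof}

For the constructions we need a bound in the opposite direction. It uses an inequality of Ding, Song and Sun \cite[Theorem 1.1]{DSS}. Consider a finite Ising model with nonnegative pair couplings and fields $a_v\in[-\infty,\infty]$, $h_v\in[0,\infty]$, never both infinite at the same site. Then, for any site $i$,
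\[
\langle\sigma_i\rangle_{a+h}-\langle\sigma_i\rangle_{a-h}\le\langle\sigma_i\rangle_{h}-\langle\sigma_i\rangle_{-h}.
\]
In zero field, take a set $A$ of sites with $i\notin A$, and put $F(\sigma_A)=\langle\sigma_i\mid\sigma_A\rangle$. Choosing $h=\infty$ at $j\in A$ and $a=\pm\infty$ on $A\setminus j$, with both fields zero elsewhere, shows that raising $\sigma_j$ increases $F$ by at most $2\langle\sigma_i\sigma_j\rangle$.

In the Edwards--Sokal coupling \cite{ES}, the clusters carry independent uniform spins, and the cluster $\mathcal C$ of $i$ contains $j$ with probability $\langle\sigma_i\sigma_j\rangle$. Let $F_\pm$ be the value of $F$ when the spin of $\mathcal C$ is set to $\pm1$. Raising the spins of $A\cap\mathcal C$ one at a time gives
\begin{equation}\label{ferro}
\langle F^2\rangle=\langle\sigma_iF\rangle=\tfrac12\E[F_+-F_-]\le\sum_{j\in A}\langle\sigma_i\sigma_j\rangle^2 .
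\end{equation}
On trees, bounds of this kind go back to \cite{EKPS}.

\begin{lemma}\label{l:suff}
Consider wirings whose degrees are bounded by $K$. Suppose that, for each $\ell$, the ball of radius $2\ell+1$ is a tree around all but $o(N)$ patterns, and that $\limsup_N N^{-1}\sum_i\chi_\ell(i)\le C$, with $C$ independent of $\ell$. Then $D=o(N)$.
\end{lemma}

\begin{proof}
Keep each pattern independently with probability $t<1$, and mark the quantities of the thinned wiring by a prime. There are at most $KN$ links, so $D\le\E D'+(1-t)KN\ln2$. By the chain rule, $D'\le\sum_\mu I'(\xi^\mu;\xi^{\setminus\mu})$, the sum being over the kept patterns. Those whose ball is not a tree contribute $o(N)$.

For any other $\mu$, reveal the spins $\sigma_A$ at distance $2\ell+1$ from $\mu$. Given $(\xi^{\setminus\mu},\sigma_A)$, the spins $\sigma_i$ with $i\in\partial\mu$ are independent, and the mean $m_i$ of each depends only on the data in its own branch. The vector $\xi^\mu$ depends on these data only through $\sigma_{\partial\mu}$. Bounding relative entropy by the chi-squared divergence, we get
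\[
I'(\xi^\mu;\xi^{\setminus\mu})\le I'(\sigma_{\partial\mu};\xi^{\setminus\mu},\sigma_A)\le\sum_{i\in\partial\mu}\E m_i^2 .
\]
Each branch is a tree. Given its signs, it is therefore gauge equivalent to a zero-field ferromagnet, in which the correlation of two spins is the product of the $\theta_\nu$ on the path between them. By (\ref{ferro}), $\E m_i^2$ is at most the weight of the surviving walks of length $\ell$ from $i$ into its branch. Each such walk survives with probability $t^\ell$. Hence $\limsup D/N\le KCt^\ell+(1-t)K\ln2$. Let $\ell\to\infty$ and then $t\to1$.
\end{proof}

A packing defines a finite bipartite multigraph, its \emph{template}, with a T-node for each nonempty bin and a link $e$ for each entry $x_e$. We put $z(v,e)=x_e$ at the T-end $v$ of $e$, and $z(v,e)=g_{k_\mu}(x_e)$ at its B-end $v=\mu$. The constraints on bins and on requests then take the same form, $\sum_{e\ni v}z(v,e)\le1$ at every node. Similar labellings are used to certify spectral radii of hypergraphs in \cite{LM}.

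\begin{lemma}\label{l:shares}
(a) If a wiring has $\max_i\chi_\ell(i)\le1/2$ for some $\ell$, its patterns have requests that can be packed with one bin per T-node.
(b) In the template of any packing, $\sup_\ell\sum_i\chi_\ell(i)<\infty$.
\end{lemma}

\begin{proof}
(a) The sequence $\max_i\chi_n(i)$ is submultiplicative, hence summable. Let $u_{i\mu}$ be the total weight of the walks from $i$, of any length, that start with $\mu$. Let $s_{i\mu}$ be the weight of all other walks from $i$, including the empty one. Then $u_{i\mu}=\theta_\mu^2\sum_{j\in\partial\mu\setminus i}s_{j\mu}$ and $s_{i\mu}+u_{i\mu}=1+\sum_\nu u_{i\nu}$. The numbers $x_{i\mu}=u_{i\mu}/(s_{i\mu}+u_{i\mu})$ thus satisfy $\sum_\mu x_{i\mu}<1$. Moreover $g_{k_\mu}(x_{i\mu})=s_{i\mu}/\sum_{j\in\partial\mu}s_{j\mu}$, which gives (\ref{request}).

(b) A link with $x_e=1$ ends at a T-node of degree one, so it can only be the first or last link of a walk. Removing the first and last pattern from each walk, we see that it suffices to bound the weight of the walks that avoid these links. On all other links $0<z<1$ and $\omega(z)\ge a$, for some $a>0$. For a walk $\gamma$ with links $e_1,\dots,e_{2\ell}$ and interior nodes $v_1,\dots,v_{2\ell-1}$, put
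\[
q(\gamma)=\prod_{j=1}^{2\ell-1}\frac{z(v_j,e_{j+1})}{1-z(v_j,e_j)} .
\]
By the node constraints, $q$ sums to at most one over the walks of length $\ell$ with a given first link. Let $\bar\gamma$ be the reversed walk and $w(\gamma)$ the weight. Using $\omega(x)\omega(g_k(x))=\theta_k^2$ on each interior link gives $q(\gamma)q(\bar\gamma)\ge a^2w(\gamma)^2$. Hence $w(\gamma)\le(q(\gamma)+q(\bar\gamma))/(2a)$, and the total weight is at most the number of links divided by $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pack}]
The least number of bins is monotone and subadditive in the list of patterns. Adding a pattern of size $k$ costs at most $k$ bins, since $(1,\dots,1)$ is a request. Let $\rho_n=\sum_kk(np_k-\lfloor np_k\rfloor)$, which is $o(n)$ by dominated convergence. Then $b_{mn}\le m(b_n+\rho_n)$, so $\limsup_m b_m/m\le(b_n+\rho_n)/n$ for every $n$. Thus $\Gamma$ exists.

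Suppose that a sequence of load $\alpha$ retrieves in parallel. By Lemmas \ref{l:equiv}, \ref{l:prune} and \ref{l:shares}(a), its patterns can be packed into $(1+\e+C\e)N$ bins, the deleted ones being given private bins. If $n_k$ of them have size $k$, then $\sum_kk|n_k-\lfloor N_Bp_k\rfloor|=o(N)$. Hence $\alpha\Gamma\le1+\e+C\e$ for every small $\e$, and $\alpha^*\le1/\Gamma$.

Conversely, fix a large $n$ and an optimal packing. Its template, like every finite multigraph, has $m$-fold covers whose girth tends to infinity along some sequence $m\to\infty$ (see \cite{hoory}). Covers preserve $\chi_\ell$, so Lemmas \ref{l:shares}(b) and \ref{l:suff} give $D=o(m)$. Bring the number of patterns of each size $k$ up to $\lfloor mnp_k\rfloor$ by adding patterns on private T-nodes. This leaves $L$ unchanged and uses at most $m\rho_n$ further nodes. After adding isolated T-nodes we have a sequence of load $n/(b_n+\rho_n)$, which retrieves in parallel by Lemma \ref{l:equiv}. Let $n\to\infty$.
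\end{proof}

\bigskip

The remaining statements come from bounding or solving the packing problem.

\begin{proof}[Proof of Theorem \ref{t:ceiling}]
If $\bar x$ is the mean entry of a request of size $k$, convexity gives $g_k(\bar x)\le1/k$. Since $g_k$ is a decreasing involution, $\bar x\ge g_k(1/k)=\lambda_k/(1+\lambda_k)$. The number of bins is at least the sum of all entries, which proves the first inequality in (\ref{sandwich}).

For the second, give each size $k\le K$ its own block of T-nodes, and put the larger patterns on private nodes. In the block of size $k$, write $d=d_k$ and $f=f_k$. Let a fraction $f$ of the links end at T-nodes of degree $d+1$ and the others at T-nodes of degree $d$, and match the link ends uniformly at random. Rounding errors and repeated links are repaired with $o(N)$ private T-nodes.

By the usual breadth-first exploration, the block converges locally in probability to a branching tree. In this tree a T-node reached along a link has on average $d-1+f=1/\lambda_k$ further links. The limiting average of $\chi_\ell$ is therefore the same for all $\ell\ge1$. A diagonal choice of realizations satisfies the hypotheses of Lemma \ref{l:suff}, and so retrieves in parallel. The number of T-nodes used per pattern of size $k$ tends to
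\[
k\Big(\frac{1-f}d+\frac f{d+1}\Big)=\frac{k}{d+f}\Big(1+\frac{f(1-f)}{d(d+1)}\Big).
\]
Letting $K\to\infty$ proves (\ref{sandwich}). The last factor is at most $9/8$, because $d\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:single}]
Write $g=g_k$, $\theta=\theta_k$, and
\[
h(m)=m\,g(1/m)=\frac{\theta^2m(m-1)}{1+\theta^2(m-1)} .
\]
This function is strictly convex on $[1,\infty)$. By Jensen's inequality, a bin with $m\ge1$ entries contributes at least $h(m)$ to $\sum_eg(x_e)$. By (\ref{request}), that sum is at most the number $n$ of patterns. Let $A_dm-B_d$ be the line that meets $h$ at $d$ and $d+1$. It lies below $h$ at every positive integer, and $B_d>0$ because $h(m)/m$ is strictly increasing. Summing over the bins gives $n\ge A_dkn-B_db_n$, so
\begin{equation}\label{chord}
A_dk-B_d\Gamma\le1\qquad\text{for every }d\ge1 .
\end{equation}

(a) Let every request have $r$ entries $1/(d+1)$ and $k-r$ entries $1/d$, and fill each bin with equal entries. When $d(d+1)$ divides $n$, every step leading to (\ref{chord}) is an equality for this packing. It is therefore optimal, and it uses $\frac r{d+1}+\frac{k-r}d$ bins per pattern.

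(b) As $J$ increases, $\theta$ increases from $0$ to $1$, with derivative $\mathrm{Var}_{\pi_k}(M^2)/(2k(k-1))>0$. So the required noise level exists, and (\ref{sandwich}) gives $\alpha^*=\bar\alpha=d/k$ there. Put $\bar m=k\alpha^*$. For $A\in\{A_{d-1},A_d\}$, inequality (\ref{chord}) says that
\[
h(d)+A(\bar m-d)-\bar m/k\le0
\]
for all $\theta$, with equality at our noise level, where $\bar m=d$. If $\bar m$ were differentiable in $\theta$ there, we would have $\partial_\theta h(d)+(A-1/k)\bar m'=0$ for two different values of $A$. This would force $\partial_\theta h(d)=0$, which is false.

(c) Take $r\ge3$, $k=2r-1$ and $\theta^2=1/(r-1)$. Then $g(1/2)=1/r$, so part (a) with $d=1$ gives $1/\alpha^*=(3r-2)/2$. On the other hand $\lambda_k=2$, so $1/\bar\alpha=2(2r-1)/3$. The ratio $\alpha^*/\bar\alpha=(8r-4)/(9r-6)$ tends to $8/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limits}]
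Put $R_k=\ln\theta_k^{-2}\le R_2$ and $\bar R=\sum_kp_kR_k$. We first show that, if $R_2<3\ln2$,
\begin{equation}\label{chains}
\frac{\bar R}{3(\ln2+R_2)}\le\sum_kp_k(k-1)-\Gamma\le\frac{\bar R}{3\ln2-R_2}.
\end{equation}

For the left inequality, group the patterns into chains whose total $R$ lies in $[\ln2,\ln2+R_2)$, leaving one incomplete chain. Each pattern requests $k-2$ entries equal to one, and two entries $x,x'$ with $\omega(x)\omega(x')=\theta_k^4$. This gives equality in (\ref{request}). Start each chain with $x=1/3$, and let each subsequent pattern take as its $x$ the space left in a bin by the preceding $x'$. The last entry of a complete chain has $\omega=2\prod\theta_\mu^4\le1/2$, so it is at most $1/3$. Packing the chain ends three to a bin, each complete chain costs $\sum(k_\mu-1)-1/3$ bins. There are at least $n\bar R/(\ln2+R_2)-o(n)$ such chains.

For the right inequality we follow the idea behind the entropy bounds of \cite{AHL,KN}. In an optimal template, the number of links minus the number of nodes is $\sum_\mu(k_\mu-1)-b_n$. Repeatedly removing nodes of degree at most one does not decrease this difference. Call its final value $\Delta$, and call the remaining degrees $n_v\ge2$, so that $\sum_v(n_v-2)=2\Delta$. Applying the inequality of arithmetic and geometric means to $1-z(v,e)\ge\sum_{e'\ne e}z(v,e')$ gives $\prod_{e\ni v}\omega(z(v,e))\le(n_v-1)^{-n_v}$. Multiply over the remaining nodes, and use $m\ln(m-1)\ge3(m-2)\ln2$ for integers $m\ge2$:
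\[
6\Delta\ln2\le\sum_vn_v\ln(n_v-1)\le\sum_\mu n_\mu R_{k_\mu}\le2n\bar R+2R_2\Delta .
\]
This proves (\ref{chains}).

As $J\to\infty$ we have $R_2\sim4e^{-2J}$, while $R_k\le R_3=O(e^{-4J})$ for $k\ge3$. For Poisson sizes, $\bar R\sim2c^2e^{-c}e^{-2J}$ and $\sum_{k\ge2}p_k(k-1)=c-1+e^{-c}$, which gives (\ref{lowT}). Dominated convergence gives $1/\alpha_c\to\sum_kp_kk(k-1)=c^2$.

Now let $c\to\infty$. Sizes with $|k-c|>c^{2/3}$ contribute less than any power of $1/c$ to the sums below. For the other sizes $Jk\to\beta$, and we use the classical Curie--Weiss limits \cite{ellis}: $k\theta_k\to1/(T-1)$ if $T>1$, and $\theta_k\to m_\beta^2$ if $T<1$, where $m_\beta>0$ solves $m=\tanh\beta m$. These limits are uniform over the sizes in question, by monotonicity in $J$.

If $T>1$, then $\lambda_k\sim(T-1)^{-2}/c$ and $\alpha_c\to(T-1)^2$. Since $d_k>1/\lambda_k$, the two sides of (\ref{sandwich}) differ by $O(c^{-2})$. Therefore
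\[
\frac1{\alpha_c}-\frac1{\alpha^*}=\sum_kp_k\frac{k\lambda_k^2}{1+\lambda_k}+O(c^{-2})=\frac{1+o(1)}{c\,(T-1)^4},
\]
which is (\ref{largec}). If $T<1$, then $\lambda_k\sim c\,m_\beta^4$, so $\alpha_c=O(c^{-2})$ and $1/\bar\alpha\sim c$. Private bins give $\Gamma\le c$. Hence $\alpha^*\sim1/c$, and (\ref{largec}) holds again.
\end{proof}

\bigskip

Finally, the case $k=2$ gives a statement about ordinary spin glasses. Take any sequence of graphs whose mean degree tends to $\bar d$, with independent unbiased couplings $\pm J$. By Lemma \ref{l:equiv} and Theorem \ref{t:ceiling}, the quenched and annealed free energies per spin can agree in the limit only if
\[
(\bar d-1)\tanh^2J\le1 .
\]
No regularity, expansion or girth is assumed. Here, as throughout, the conclusion concerns the loss of the cross-talk-free law. It need not signal a thermodynamic singularity, since a positive density of short loops already produces cross-talk at every noise level. The independence of the signs is also essential to our argument, which says nothing about wirings chosen with knowledge of the cytokine signs.

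In conclusion, for unbiased signs the best possible parallel capacity of the immune network is the inverse of a packing constant. We do not have a closed form for this constant at every noise level, but one explicit formula always gives the capacity to within the sharp factor $8/9$. For Poisson sizes at large connectivity and $T\ne1$, the mean number $\alpha c$ of B-clones served by a T-clone can be raised above the value predicted in \cite{source} by asymptotically one, and no architecture can raise it further.

\begin{thebibliography}{99}

\bibitem{AGS} D.J. Amit, H. Gutfreund, H. Sompolinsky, {\em Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. \textbf{55}, 1530, (1985).

\bibitem{source} E. Agliari, A. Annibale, A. Barra, A.C.C. Coolen, D. Tantari, {\em Retrieving infinite numbers of patterns in a spin-glass model of immune networks}, arXiv:1305.2076.

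\bibitem{long} E. Agliari, A. Annibale, A. Barra, A.C.C. Coolen, D. Tantari, {\em Immune networks: multi-tasking capabilities near saturation}, J. Phys. A \textbf{46}, 415003, (2013).

\bibitem{sollich} P. Sollich, D. Tantari, A. Annibale, A. Barra, {\em Extensive load in multitasking associative networks}, arXiv:1404.3654; published version in Phys. Rev. Lett. \textbf{113}, 238106, (2014).

\bibitem{GT} F. Guerra, F.L. Toninelli, {\em The high temperature region of the Viana--Bray diluted spin glass model}, J. Stat. Phys. \textbf{115}, 531, (2004).

\bibitem{charting} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos, {\em Charting the replica symmetric phase}, Commun. Math. Phys. \textbf{359}, 603, (2018).

\bibitem{gu} Y. Gu, {\em Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet}, arXiv:2606.21699.

\bibitem{hachem} W. Hachem, {\em The SK model with a sparse variance profile: free energy and AMP-based magnetization estimation at high temperature}, arXiv:2604.25535.

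\bibitem{MMP} E. Marinari, J.-C. Mourrat, G. Parisi, {\em The Edwards--Anderson model in large dimension}, arXiv:2612.39737.

\bibitem{AHL} N. Alon, S. Hoory, N. Linial, {\em The Moore bound for irregular graphs}, Graphs Combin. \textbf{18}, 53, (2002).

\bibitem{EH} I. Eisner, S. Hoory, {\em Entropy and the growth rate of universal covering trees}, arXiv:2410.10337.

\bibitem{KN} I. Kapovich, T. Nagnibeda, {\em The Patterson--Sullivan embedding and minimal volume entropy for outer space}, Geom. Funct. Anal. \textbf{17}, 1201, (2007).

\bibitem{nishimori} H. Nishimori, {\em Internal energy, specific heat and correlation function of the bond-random Ising model}, Prog. Theor. Phys. \textbf{66}, 1169, (1981).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, {\em Concentration Inequalities}, Oxford Univ. Press (2013).

\bibitem{montanari} A. Montanari, {\em Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. \textbf{19}, 385, (2008).

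\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, L.J. Schulman, {\em Broadcasting on trees and the Ising model}, Ann. Appl. Probab. \textbf{10}, 410, (2000).

\bibitem{DSS} J. Ding, J. Song, R. Sun, {\em A new correlation inequality for Ising models with external fields}, Probab. Theory Relat. Fields \textbf{186}, 477, (2023).

\bibitem{ES} R.G. Edwards, A.D. Sokal, {\em Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm}, Phys. Rev. D \textbf{38}, 2009, (1988).

\bibitem{LM} L. Lu, S. Man, {\em Connected hypergraphs with small spectral radius}, Linear Algebra Appl. \textbf{509}, 206, (2016).

\bibitem{hoory} S. Hoory, {\em On the girth of graph lifts}, arXiv:2401.01238.

\bibitem{ellis} R.S. Ellis, {\em Entropy, Large Deviations, and Statistical Mechanics}, Springer, New York (1985).

\end{thebibliography}
\end{document}
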